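# Online Matching and Packing with Frequency Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A frequency prediction gives an online algorithm a lower and an upper bound on the demand of each type, and says nothing about the arrival order. The optimal use of such predictions is understood for a single knapsack. We determine their value when there are many resources. Suppose every upper bound is at most $\kappa$ times the corresponding lower bound. For online fractional bipartite matching, we show that the optimal competitive ratio is exactly

$$1-\frac{(\kappa-1)\,\kappa^{\kappa}}{(\kappa+1)^{\kappa+1}},$$

a curve that runs from $1$ to $1-1/e$. For general online packing linear programs, we show that it is exactly $2/(1+\sqrt\kappa)$, with no dependence on the number of resources or the range of values. For AdWords and display ads, we show that it is $1-1/e+\Theta(1/\kappa)$.

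## 1 Introduction

Competitive analysis assumes that an algorithm knows nothing about the future, while stochastic analysis assumes that it knows a distribution. Allocation systems usually operate between these extremes. An ad platform may be confident about tomorrow's volume for a keyword up to a factor of two, and yet know little about when the queries will come or which keywords will surge together.

Im, Kumar, Montazer Qaem, and Purohit [11] modeled this kind of knowledge by *frequency predictions*, which give an interval for the total demand of each type. They derived the optimal algorithm for a single knapsack and asked what such weak predictions can do for other problems. Their solution depends on the fact that knapsack items are ordered by value, so that the hardest inputs form a one-parameter family. With many resources there is no such order. The algorithm must also decide *where* each item goes, and the adversary can inflate the demand of any subset of the types.

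In this paper we find the best competitive ratio, as a function of the width of the intervals, for two basic problems with many resources: bipartite matching and general packing.

**Matching Problem and the Prediction Model.** There are $n$ offline vertices, and vertex $i$ has capacity $C_i>0$. There is a known finite set of *types*, and type $j$ has a known set $N(j)$ of offline neighbors. Items arrive in adversarial order, each with a type and a size. An arriving item must be divided irrevocably among its neighbors, subject to their capacities, and any part of it may be rejected. The profit is the total size assigned. Without predictions, the optimal competitive ratio is $1-1/e$ [13, 14].

Let $s_j$ be the total size of the items of type $j$. In *online matching with frequency predictions* (MATCHING-FP), the algorithm is given bounds $\ell_j\le u_j$ in advance. An input *respects* the prediction if $\ell_j\le s_j\le u_j$ for all $j$. An algorithm is $\alpha$-competitive if its expected profit ALG is at least $\alpha$ times the offline optimum OPT on every such input. The prediction has *width* $\kappa\ge1$ if $u_j\le\kappa\ell_j$ for all $j$.

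### 1.1 Our Results and Techniques

Our main result gives the optimal ratio for every width.

**Theorem 1.** *Let*

$$\rho(\kappa)=1-\frac{(\kappa-1)\kappa^\kappa}{(\kappa+1)^{\kappa+1}}.$$

*There is a deterministic algorithm for* MATCHING-FP *that is $\rho(\kappa)$-competitive for every graph and every prediction of width $\kappa$. It solves one convex quadratic program in advance and $O(n)$ maximum flow problems per item. For every $\epsilon>0$, there are a graph and a prediction of width $\kappa$ for which no randomized algorithm is $(\rho(\kappa)+\epsilon)$-competitive.*

For example, if each demand is known to lie in an interval $[\ell_j,2\ell_j]$, the optimal ratio is $23/27$. The theorem carries over to indivisible items as the capacities grow, and the guarantee degrades gracefully when the prediction is wrong (Lemma 5).

The natural approach is to plan for the guaranteed demand $\ell$ and apply water-filling to the surplus. This is suboptimal (Section 3.2). Our algorithm, FORWARD, simulates a market in which vertices sell capacity to types. When the prices in its neighborhood rise, a type buys capacity for items *that have not arrived and may never arrive*. These purchases keep its average cost per item below a weighted geometric mean of the initial and current prices.

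The main difficulty is feedback. Advance purchases raise prices, which triggers more advance purchases, and a price jump would invalidate the cost bound. We prevent jumps by maintaining a strict Hall condition between the sellers' and buyers' responses to price.

**Extensions.** Our next result covers AdWords [20] and display ads with free disposal [8], both with divisible items.

**Theorem 2.** *For AdWords and display ads with predictions of width $\kappa$, the optimal competitive ratio is at least*

$$\max\Big\{1-\frac{1-1/\kappa}{e},\ \frac{2}{1+\sqrt\kappa}\Big\}$$

*and at most $\rho(\kappa)$. In particular, it is $1-1/e+\Theta(1/\kappa)$, and it is $1-\delta/4+O(\delta^2)$ when $\kappa=1+\delta$ and $\delta\to0$.*

We then turn to arbitrary packing linear programs, which include multiple knapsacks, generalized assignment, and network revenue management. Without predictions, these admit no constant competitive ratio [3].

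**Theorem 3.** *Every online packing problem with a prediction of width $\kappa$ has a deterministic $2/(1+\sqrt\kappa)$-competitive algorithm that uses only quotas fixed in advance. For every $\kappa$, no larger ratio can be guaranteed for all packing problems, even by adaptive randomized algorithms.*

Optimality in these theorems refers to the worst prediction of a given width. This differs from [11], whose single-knapsack algorithm is optimal for each individual prediction.

### 1.2 Other Related Work

The closest earlier result on matching is due to Kumar, Purohit, Schild, Svitkina, and Vee [15]. In their *semi-online* model, part of the graph is known and a $\delta$ fraction of the optimum is adversarial. They obtain the fractional ratio $1-\delta e^{-\delta}$, which is tight in that model by a construction from [7]. Treating our lower bounds as the known part gives $\delta\le1-1/\kappa$. The resulting ratio exceeds $1-1/e$ by about $1/(2e\kappa^2)$ for large $\kappa$, whereas $\rho(\kappa)$ exceeds it by about $3/(2e\kappa)$.

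| Width $\kappa$ | 1.5 | 2 | 4 | 10 |
|---|---|---|---|---|
| Matching, semi-online bound [15] | 0.761 | 0.697 | 0.646 | 0.634 |
| Matching, exact (Theorem 1) | 0.907 | 0.852 | 0.754 | 0.685 |
| Ad allocation, guarantee (Theorem 2) | 0.899 | 0.828 | 0.724 | 0.669 |
| Packing, exact (Theorem 3) | 0.899 | 0.828 | 0.667 | 0.481 |

For a single resource, interval bounds on demand were also studied by Lan, Gao, Ball, and Karaesmen [16], who found optimal nested booking limits. Later work treats unreliable point predictions [1] and convex sets of predictions [10]. For networks, Perakis and Roels [21] optimize open-loop controls over polyhedral demand sets under the maximin and minimax regret criteria.

Another line of work trades performance under correct advice against performance under arbitrary advice, for ad allocation [19, 22] and for matching [4, 12, 18]. The advice in [4] is a histogram of types. Lavastida et al. [17] obtain guarantees for matching that degrade with the additive error of a forecast.

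We borrow several techniques. Starting from a balanced allocation of the known demand is an idea of [15]. Splitting profit into sellers' revenue and buyers' utility is the standard primal-dual method [2, 6]. Our hard instance for matching is a recursive relative of the triangular instance of [14]. A similar recursion, without predictions, appears in [9].

## 2 Preliminaries

If $\kappa=1$, the demand is known and the algorithm can follow an optimal solution. We therefore assume $\kappa>1$. We enlarge the intervals so that $u_j=\kappa\ell_j$, and discard types with $\ell_j=0$ or with no neighbors. We work with exact real arithmetic and exact solutions of convex programs. Write

$$\theta=1/\kappa,\qquad \beta=\kappa-1,\qquad c=1-\rho(\kappa),$$

and note that $\beta\theta=1-\theta$. Both halves of Theorem 1 lead to the following maximization.

**Lemma 4.** *We have $c=\max_{p\in[0,1]}\beta p(1-p^\theta)$, with the maximum attained at $p^*=(\kappa/(\kappa+1))^\kappa$. Moreover, $0<c<(1-\theta)/e$.*

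*Proof.* Substitute $p=w^\kappa$. The function $w^\kappa(1-w)$ is maximized at $w=\kappa/(\kappa+1)$, which gives the first statement. For the second, write $c=(1-\theta)(1+1/\kappa)^{-(\kappa+1)}$ and use $(1+1/\kappa)^{\kappa+1}>e$. $\square$

The next lemma lets us concentrate on divisible items and correct predictions. Its proof is in the Supplementary Material.

**Lemma 5.** *Suppose a deterministic algorithm is $\alpha$-competitive for* MATCHING-FP.

1. *There is an algorithm that earns at least $\max\{\alpha\,\mathrm{OPT}-\mathrm{err},\ \mathrm{OPT}/2\}$ on every input, where $\mathrm{err}=\sum_j\big((\ell_j-s_j)^++(s_j-u_j)^+\big)$.*
2. *If items are indivisible and have unit size, and the capacities are integers that are all at least $C$, there is a randomized $\alpha\big(1-\frac1{2\sqrt C}\big)$-competitive algorithm.*

## 3 The FORWARD Algorithm

Each vertex $i$ sells capacity at a *price* $a_i\le1$, which starts at a value $\pi_i$ and never decreases. A *dummy* seller offers unlimited capacity at price $1$. Assigning an item to dummy capacity means rejecting it.

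For a type $j$, define

$$P_j=\min_{i\in N(j)}\pi_i,\qquad A_j=\min_{i\in N(j)}a_i,\qquad T(j)=\{i\in N(j):a_i=A_j\}.$$

Type $j$ will buy only from $T(j)$, or from the dummy when $A_j=1$. It therefore always pays the current value of $A_j$ per unit. Purchases are never undone.

Let $q_i$ be the total amount sold by $i$, and $z_j$ the total amount bought by $j$. We also keep a counter $\sigma_j\in[\ell_j,u_j]$. Between arrivals, $\sigma_j$ is the maximum of $\ell_j$ and the total size of type $j$ seen so far.

**Step 1 (initial prices).** Ignoring capacities, distribute $\ell_j$ units of each type $j$ over $N(j)$ so as to minimize $\sum_iC_iM_i^2$. Here $y_{ij}$ is the amount of type $j$ placed on $i$, and $M_i=\sum_jy_{ij}/C_i$. If $y_{ij}>0$, then $i$ minimizes $M_i$ over $N(j)$, since otherwise a small shift would decrease the objective. Set

$$\pi_i=\frac{c}{\max\{c,\,1-M_i\}}\in[c,1].\tag{1}$$

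This is a nondecreasing function of $M_i$, so $y_{ij}>0$ implies $\pi_i=P_j$.

If $M_i\le1-c$, each type $j$ buys $y_{ij}$ from $i$. If $M_i>1-c$, these purchases are scaled down to a total of $(1-c)C_i$, and the remainder is bought from the dummy. The affected types have $P_j=1$, so this is allowed. At this point $z_j=\sigma_j=\ell_j$ and $q_i=C_i(1-c/\pi_i)$.

**Step 2 (supply and demand).** From now on we maintain

$$q_i=C_i\Big[1-\frac c{\pi_i}+\beta\Big(1-\Big(\frac{\pi_i}{a_i}\Big)^{\theta}\Big)\Big],\tag{2}$$

$$z_j=u_j-(u_j-\sigma_j)\Big(\frac{P_j}{A_j}\Big)^{\theta}.\tag{3}$$

Equation (3) prescribes the advance purchases: as $A_j$ rises, the holding of type $j$ moves from $\sigma_j$ toward $u_j$.

The two curves are linear in $-a_i^{-\theta}$ and $-A_j^{-\theta}$ respectively, with slopes

$$m_i=\beta C_i\pi_i^\theta,\qquad d_j=(u_j-\sigma_j)P_j^\theta.$$

For a set $X$ of vertices, define

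$$J(X)=\{j:T(j)\subseteq X\},\qquad \Delta(X)=\sum_{i\in X}m_i-\sum_{j\in J(X)}d_j.$$

Note that $\Delta(\emptyset)=0$. Informally, $\Delta(X)$ is the rate at which raising the prices on $X$ releases capacity, net of the advance purchases that the increase causes. Let $U=\{i:a_i<1\}$. Our third invariant is the strict Hall condition

$$\Delta(X)>0\quad\text{for every nonempty }X\subseteq U.\tag{4}$$

**Step 3 (clearing the market).** Suppose an item of type $k$ arrives. Let $\sigma^+$ be the maximum of $\ell_k$ and the total size of type $k$ seen so far, including this item. While $\sigma_k<\sigma^+$, perform a *round* as follows.

*Case (a): $A_k=1$.* Type $k$ buys $(\sigma^+-\sigma_k)P_k^\theta$ from the dummy, and $\sigma_k$ becomes $\sigma^+$.

*Case (b): $A_k=a<1$.* Among the sets minimizing $\Delta(S)$ subject to $T(k)\subseteq S\subseteq U$, choose one of largest cardinality. Lemma 6 shows that all vertices of $S$ have price $a$. It also gives numbers $f_{ij}\ge0$, for $j\in J(S)$ and $i\in T(j)$, such that

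$$\sum_jf_{ij}=m_i\quad(i\in S),\qquad \sum_if_{ij}=d_j+\Delta(S)\,\mathbf 1[j=k]\quad(j\in J(S)).\tag{5}$$

Keep $S$, $f$, and $\Delta(S)$ fixed during the round, and raise the common price of $S$ continuously. By the time it reaches $a'$:

- each $j\in J(S)$ has bought a further $f_{ij}(a^{-\theta}-a'^{-\theta})$ from each $i\in T(j)$;
- $\sigma_k$ has increased by $\Delta(S)\,P_k^{-\theta}\big((a'/a)^\theta-1\big)$.

End the round as soon as $\sigma_k=\sigma^+$, or $a'$ reaches the smallest number exceeding $a$ in $\{a_i:i\notin S\}\cup\{1\}$.

**Step 4 (assignment).** By (3), $z_k\ge\sigma_k$. Hence type $k$ holds enough unused capacity for the item. Assign the item to any of this capacity.

### 3.1 Analysis

We begin by showing that the algorithm is well defined.

**Lemma 6.** *Suppose (4) holds at the start of a round in case (b). Then every vertex of $S$ has price $a$, and (5) has a nonnegative solution.*

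*Proof.* Let $S_1$ be the set of vertices of $S$ with price $a$, and let $S_2=S\setminus S_1$. The vertices of each $T(j)$ share one price, so $\Delta(S)=\Delta(S_1)+\Delta(S_2)$. Also $T(k)\subseteq S_1$. If $S_2$ were nonempty, (4) would give $\Delta(S_1)<\Delta(S)$, contradicting the choice of $S$.

System (5) is a transportation problem. Its two totals agree by the definition of $\Delta(S)$. By the weighted form of Hall's theorem, it has a solution if, for every $X\subseteq S$,

$$\sum_{j\in J(X)}d_j+\Delta(S)\,\mathbf 1[T(k)\subseteq X]\le\sum_{i\in X}m_i.$$

If $T(k)\subseteq X$, this says $\Delta(S)\le\Delta(X)$, which holds by the choice of $S$. Otherwise it says $\Delta(X)\ge0$, which holds by (4). $\square$

**Lemma 7.** *Equations (2) and (3) hold throughout the execution, and (4) holds between rounds. Each item takes at most $n+1$ rounds.*

*Proof.* Equations (2) and (3) hold after Step 1. To check (4) at that time, take a nonempty $X\subseteq U$. Every $j\in J(X)$ has $y_{ij}=0$ outside $X$, and

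$$d_j=\beta\ell_jP_j^\theta=\beta\sum_iy_{ij}\pi_i^\theta.$$

Since $M_i<1$ on $U$, we obtain $\sum_{j\in J(X)}d_j\le\sum_{i\in X}M_im_i<\sum_{i\in X}m_i$.

Case (a) preserves (2) and (3) by construction. It changes no price and decreases $d_k$, so it also preserves (4).

Consider case (b). Unprimed symbols refer to the start of the round. Equation (2) is preserved by the first half of (5). For (3), which reads $z_j=u_j-d_jA_j^{-\theta}$, there are three cases.

- If $j\notin J(S)$, then $j$ has a cheapest neighbor outside $S$. None of $A_j$, $d_j$, $z_j$ changes.
- If $j\in J(S)$ and $j\ne k$, the stopping rule ensures that the vertices of $T(j)$ remain cheapest. So $A_j$ becomes $a'$, and $z_j$ grows by $d_j(a^{-\theta}-a'^{-\theta})$, as required.
- For $j=k$, again $A_k$ becomes $a'$. The change in $\sigma_k$ gives $d_k'=d_k-\Delta(S)((a'/a)^\theta-1)$. Therefore
$$z_k'=u_k-d_ka^{-\theta}+(d_k+\Delta(S))(a^{-\theta}-a'^{-\theta})=u_k-d_k'\,a'^{-\theta}.$$

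We now check (4) at the end of the round. We have $T'(j)\supseteq T(j)$ for $j\in J(S)$, and $T'(j)\supseteq T(j)\setminus S$ for $j\notin J(S)$. Hence, for every nonempty $X\subseteq U'\subseteq U$,

$$J'(X)\subseteq J(X\cap S)\ \cup\ \big(J(X\cup S)\setminus J(S)\big).$$

Since $0\le d'_j\le d_j$ for all $j$, it follows that

$$\Delta'(X)\ \ge\ \Delta(X\cap S)+\big[\Delta(X\cup S)-\Delta(S)\big].$$

Both terms on the right are nonnegative. If $X\subseteq S$, the first is positive by (4). Otherwise $X\cup S$ is strictly larger than $S$, and the second is positive because $S$ is a largest minimizer. This proves (4).

Finally, while an item is being processed, no vertex priced above the current $A_k$ has moved. Every round except the last therefore raises $A_k$ to $1$ or to a price that was present before the item arrived. This can happen at most $n$ times. $\square$

Each round needs at most two maximum flow computations. One solves (5). The other finds $S$, using the following network:

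- an arc from the source to each $j\in J(U)$, of capacity $d_j$ for $j\ne k$ and infinite capacity for $j=k$;
- infinite arcs from $j$ to the vertices of $T(j)$;
- an arc of capacity $m_i$ from each $i\in U$ to the sink.

The cheapest cut whose source side contains exactly the vertices $S\supseteq T(k)$ has value $\Delta(S)$ plus a constant. So we take the minimum cut with the largest source side.

We turn to the competitive ratio. Define

$$\psi_i=\pi_i^\theta a_i^{1-\theta},\qquad \Psi_j=P_j^\theta A_j^{1-\theta}.$$

For every $i\in N(j)$ we have $P_j\le\pi_i$ and $A_j\le a_i$, and so

$$c\le\Psi_j\le\psi_i\le1.\tag{6}$$

The next two claims account for the sellers and the buyers.

**Claim 8.** *Vertex $i$ sells at most $C_i$, and its revenue is $C_i(\psi_i-c)$.*

*Proof.* Lemma 4 gives $\beta(1-\pi_i^\theta)\le c/\pi_i$. Together with (2) and $a_i\le1$, this yields $q_i\le C_i$.

In Step 1 the vertex earns $\pi_i\cdot C_i(1-c/\pi_i)=C_i(\pi_i-c)$. By (2), its later earnings are

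$$\int_{\pi_i}^{a_i}a\cdot C_i\beta\theta\,\pi_i^\theta a^{-\theta-1}\,\mathrm da=C_i(\psi_i-\pi_i).\qquad\square$$

**Claim 9.** *The total payment of type $j$ is at most $\sigma_j\Psi_j$.*

*Proof.* After Step 1, both quantities equal $\ell_jP_j$. View case (a) as a continuous increase of $\sigma_k$ at price $1$. Then $\sigma_j$, $A_j$, and $z_j$ are nondecreasing and vary smoothly within each round.

We have $\mathrm d\Psi_j=\beta\theta(P_j/A_j)^\theta\,\mathrm dA_j$. Differentiating (3), the payment grows by

$$A_j\,\mathrm dz_j=\Psi_j\,\mathrm d\sigma_j+\theta(u_j-\sigma_j)\Big(\frac{P_j}{A_j}\Big)^\theta\mathrm dA_j=\Psi_j\,\mathrm d\sigma_j+\frac{u_j-\sigma_j}{\beta}\,\mathrm d\Psi_j.$$

Since $u_j-\sigma_j\le\beta\ell_j\le\beta\sigma_j$, the right side is at most $\mathrm d(\sigma_j\Psi_j)$. $\square$

**Theorem 10.** FORWARD *is $(1-c)$-competitive for* MATCHING-FP.

*Proof.* The assignment is feasible by Claim 8. At the end of an input that respects the prediction, $\sigma_j=s_j$ for all $j$.

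The amount rejected is at most the amount sold by the dummy. Since the dummy charges $1$, this amount equals the total payment of the types minus the total revenue of the vertices. Claims 8 and 9 give

$$\mathrm{ALG}\ \ge\ \sum_js_j(1-\Psi_j)+\sum_iC_i(\psi_i-c).$$

By (6), the factors $1-\Psi_j$ and $\psi_i-c$ are nonnegative. So for an optimal assignment $x^*$, using (6) once more,

$$\mathrm{ALG}\ \ge\ \sum_j\sum_{i\in N(j)}x^*_{ij}\,(1-\Psi_j+\psi_i-c)\ \ge\ (1-c)\,\mathrm{OPT}.\qquad\square$$

#### 3.1.1 Optimality of Competitive Ratio

In the usual hard distribution for matching, each type appears with tiny probability. That is not possible at bounded width, because every type must receive its lower bound. We arrange the types in a tree, so that the guaranteed demand of the unused types helps the optimum fill the vertices.

**Theorem 11.** *For every $\epsilon>0$, there are a graph and a prediction of width $\kappa$ for which no randomized algorithm is $(1-c+\epsilon)$-competitive.*

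*Proof.* Take a complete $K$-ary tree of depth $D$. Its $n=K^D$ leaves are the offline vertices, each of capacity $1$. Put $r=1-1/(\kappa K)$ and $w_t=(1-\theta)r^{D-t}$ for $0\le t\le D$. Define

$$\lambda_t=w_{t+1}-w_t=\frac{w_{t+1}}{\kappa K}\quad(0\le t<D),\qquad\lambda_D=\theta.$$

Thus $\lambda_t+\dots+\lambda_D=1-w_t$. Every node $\nu$ of depth $t$, including each leaf, is a type adjacent to the $K^{D-t}$ leaves of its subtree. Its bounds are $\ell_\nu=\lambda_tK^{D-t}$ and $u_\nu=\kappa\ell_\nu$.

Declare the root *live*. Each live internal node independently picks one uniformly random child. That child and all its descendants are *dead*, and the other children are live. Live nodes have demand $u_\nu$ and dead nodes have demand $\ell_\nu$. The types arrive in order of increasing depth.

*The optimum.* Spread the demand of each dead node evenly over its leaves. Spread the demand of each live internal node evenly over the leaves of its dead child. Assign the demand of each live leaf to that leaf.

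A live leaf receives $\kappa\theta=1$. Consider a dead leaf whose highest dead ancestor, possibly itself, has depth $t+1$. It receives $1-w_{t+1}$ from dead nodes, and $\kappa\lambda_tK=w_{t+1}$ from its live ancestor of depth $t$. So every leaf is exactly full, and both OPT and the total demand equal $n$.

*The algorithm.* Let $\zeta=(1-1/K)^D$. There are exactly $\zeta n$ live leaves. Hence $\mathrm{ALG}\le\zeta n+\mathbb E[W]$, where $W$ is the amount assigned to dead leaves.

Decisions on the types of depth $t$ depend only on the algorithm's coins and on which nodes of depth at most $t$ are live. Given this information, each leaf under a live node of depth $t$ is live with probability $(1-1/K)^{D-t}$. However the demand of that node is divided, it contributes at most $u_\nu\big(1-(1-1/K)^{D-t}\big)$ to $W$ in expectation. A dead node contributes at most its demand.

The live nodes of depth $t$ have total demand $\kappa\lambda_tn(1-1/K)^t$. Therefore

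$$\mathbb E[W]\le n-\sum_{t=0}^D\kappa\lambda_tn\zeta=n-\kappa(1-w_0)\zeta n.$$

Since $\kappa w_0=\beta r^D$, the algorithm's expected profit over the random input satisfies

$$\frac{\mathrm{ALG}}{n}\le1-\beta\zeta(1-r^D).$$

Take $D=\lceil K\ln(1/p^*)\rceil$ and let $K\to\infty$. Then $\zeta\to p^*$ and $r^D\to(p^*)^\theta$, so the bound tends to $1-c$ by Lemma 4. Some input in the support does at least as badly as the average. $\square$

Theorems 10 and 11, with the flow computations described after Lemma 7, prove Theorem 1.

### 3.2 Need for Advance Purchases

Consider the following simpler algorithm, in the spirit of [15]. It sends the first $\ell_j$ units of each type according to the balanced plan $y$. It assigns the surplus by water-filling, counting the planned loads as already present.

**Claim 12.** *The competitive ratio of this algorithm is at most $1-(1-\theta)/e$, which is less than $\rho(\kappa)$.*

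*Proof.* Take $n$ vertices of capacity $1$. Type $j\in\{1,\dots,n\}$ has neighbors $\{j,\dots,n\}$, bounds $[\theta,1]$, and demand $1$. The types arrive in increasing order, and $\mathrm{OPT}=n$.

The plan puts $\theta$ on every vertex. After the surplus of type $j$, each of the vertices $j,\dots,n$ has used a fraction $\min\{1,\sum_{t\le j}1/(n-t+1)\}$ of its remaining capacity. These vertices are full at $j=(1-1/e+o(1))n$, and all later surplus is lost. The profit is therefore $\theta n+(1-\theta)(1-1/e+o(1))n$. The comparison with $\rho(\kappa)$ is Lemma 4. $\square$

## 4 Ad Allocation

We treat AdWords and display ads in one model. There are *accounts* $i$ with budgets $C_i$. Type $j$ has a finite nonempty set $O_j$ of *options*. Assigning one unit to option $o$ adds $b_{io}\ge0$ to the load $L_i$ of each account $i$. The profit is $\sum_i\min\{C_i,L_i\}$.

In AdWords, each option affects one account. For display ads we use the standard decomposition by value levels (see [5]). Suppose an advertiser pays for its $B$ most valuable units, and its possible values are $0=v_0<v_1<v_2<\cdots$. Give it one account for each $r\ge1$, with budget $B(v_r-v_{r-1})$. Every unit of value at least $v_r$ adds $v_r-v_{r-1}$ to this account.

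We show that the ratio in Claim 12 can be attained in this general model. In this section only, let $c=(1-\theta)/e$. For $p\in[0,1]^n$, where $n$ is the number of accounts, define

$$Q_j(p)=\max_{o\in O_j}\sum_ib_{io}(1-p_i).$$

This function is nonnegative, convex, and nonincreasing.

**Step 1.** Let $\pi(M)=c/\max\{c,1-M\}$. Distribute $\ell_j$ units of each type over its options so as to maximize the concave function

$$\sum_iC_i\int_0^{M_i}(1-\pi(x))\,\mathrm dx,$$

where $C_iM_i$ is the resulting load of account $i$. Set $\pi_i=\pi(M_i)$. By first-order optimality, type $j$ uses only options that attain $Q_j(\pi)$. The first $\ell_j$ units of type $j$ follow this plan.

**Step 2.** Let $C_ih_i$ be the planned load of account $i$ plus the surplus load assigned to it so far. Its price is $a_i(h_i)$, where

$$a_i(h)=\min\big\{1,\ \pi_i\,e^{(h-M_i)/(1-\theta)}\big\}.$$

Divide the surplus part of each item among its options so as to maximize $\sum_iC_i\int_{M_i}^{h_i}(1-a_i(h))\,\mathrm dh$. By first-order optimality, only options that attain $Q_j$ at the resulting prices are used.

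**Theorem 13.** *This algorithm is $\big(1-(1-\theta)/e\big)$-competitive.*

*Proof.* Let $a$ be the final price vector. Define $\psi=\theta\pi+(1-\theta)a\in[c,1]^n$ and

$$\Gamma_i=(1-\pi_i)M_i+\int_{M_i}^{h_i}(1-a_i(h))\,\mathrm dh.$$

The planned units contribute $\sum_j\ell_jQ_j(\pi)$ to $\sum_iC_i\Gamma_i$. Since prices only rise, each surplus unit of type $j$ contributes at least $Q_j(a)$. Using $\ell_j\ge\theta s_j$ and $Q_j(\pi)\ge Q_j(a)$, and then convexity,

$$\sum_iC_i\Gamma_i\ \ge\ \sum_js_j\big(\theta Q_j(\pi)+(1-\theta)Q_j(a)\big)\ \ge\ \sum_js_jQ_j(\psi).\tag{7}$$

Next we show that

$$\min\{1,h_i\}\ge\Gamma_i+\psi_i-c.\tag{8}$$

If $\pi_i=1$, then $\Gamma_i=0$, $\psi_i=1$, and $h_i\ge1-c$, so (8) holds. Otherwise $M_i=1-c/\pi_i$, and the price reaches $1$ at the level $H_i=M_i+(1-\theta)\ln(1/\pi_i)$. The inequality $\pi_i\ln(1/\pi_i)\le1/e$ gives $H_i\le1$. Put $h'=\min\{h_i,H_i\}\le\min\{1,h_i\}$. Then

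$$h'-\Gamma_i=\pi_iM_i+\int_{M_i}^{h'}a_i(h)\,\mathrm dh=\pi_i-c+(1-\theta)(a_i-\pi_i)=\psi_i-c,$$

which proves (8).

All planned units eventually arrive, so $\mathrm{ALG}=\sum_iC_i\min\{1,h_i\}$. Let $L_i^*$ be the loads in an optimal solution. The right side of (7) is at least $\sum_i(1-\psi_i)L_i^*$. Hence

$$\mathrm{ALG}\ge\sum_i\big[(1-\psi_i)L_i^*+(\psi_i-c)C_i\big]\ge(1-c)\sum_i\min\{C_i,L_i^*\}.\qquad\square$$

Both ad problems contain matching, so Theorem 11 applies to them. In both, an optimal solution never needs to exceed a budget or a quota, so the packing algorithm of the next section applies as well. These facts and Theorem 13 give the bounds in Theorem 2. Its asymptotic statements follow by expanding the three formulas.

## 5 General Packing

In an *online packing problem*, each type $j$ has finitely many options $r=1,2,\dots$, with profits $v_{j1}\ge v_{j2}\ge\dots\ge0$ per unit. An arriving item is divided among the options of its type, and any part may be rejected. The vector $x=(x_{jr})$ of assigned amounts must satisfy $Bx\le\mathbf 1$, where $B$ is a known nonnegative matrix. The profit is $\sum_{j,r}v_{jr}x_{jr}$.

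Throughout this section, $\eta=\sqrt\kappa$ and $\alpha=2/(1+\eta)$.

### 5.1 Algorithm

Define the continuous nonincreasing function

$$g(z)=\begin{cases}\alpha,&0\le z\le1,\\[2pt] \dfrac{2\eta-1-z}{\kappa-1},&1\le z\le2\eta-1,\\[6pt] 0,&z\ge2\eta-1.\end{cases}$$

**Claim 14.** *If $z\ge0$, $1\le s\le\kappa$, and $0\le x\le s$, then $\min\{z,s\}\ge\alpha x+g(z)(z-x)$.*

*Proof.* For $z\le1$, the right side is $\alpha z\le z$.

Suppose $1\le z\le2\eta-1$, and note that $2\eta-1\le\kappa$. Here $\alpha-g(z)=(z-1)/(\kappa-1)\ge0$, so the right side is largest at $x=s$. Its value there is

$$\alpha+g(z)(z-1)+\frac{(z-1)(s-1)}{\kappa-1}.$$

By the AM–GM inequality, $g(z)(z-1)\le(\eta-1)^2/(\kappa-1)=1-\alpha$. The last term is at most $\min\{z,s\}-1$. The claim follows in this range.

For $z>2\eta-1$, the right side is the same as at $z=2\eta-1$, and the left side is no smaller. $\square$

For a vector $z=(z_{jr})$, write $\bar z_{jr}=(z_{j1}+\dots+z_{jr})/\ell_j$. Let $w_{jr}=\ell_j(v_{jr}-v_{j,r+1})\ge0$, where the profit after the last option is taken to be $0$. The profit of an allocation $x$ is then $\sum_{j,r}w_{jr}\bar x_{jr}$.

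The algorithm computes quotas $z\ge0$ that maximize the concave function

$$F(z)=\sum_{j,r}w_{jr}\int_0^{\bar z_{jr}}g(t)\,\mathrm dt$$

subject to $Bz\le\mathbf 1$ and $\sum_rz_{jr}\le u_j$ for all $j$. Online, each type fills its quotas in the order $r=1,2,\dots$ and rejects whatever remains.

**Theorem 15.** *This algorithm is $2/(1+\sqrt\kappa)$-competitive.*

*Proof.* The allocation is at most $z$, so it is feasible. The first $r$ options of type $j$ receive $\ell_j\min\{\bar z_{jr},s_j/\ell_j\}$ in total. Let $x$ be an optimal allocation. By Claim 14,

$$\mathrm{ALG}\ge\sum_{j,r}w_{jr}\big[\alpha\bar x_{jr}+g(\bar z_{jr})(\bar z_{jr}-\bar x_{jr})\big]=\alpha\,\mathrm{OPT}+\nabla F(z)\cdot(z-x).$$

The last term is nonnegative, because $z$ maximizes $F$ over a convex set that contains $x$. $\square$

### 5.2 Optimality of Competitive Ratio

An adaptive algorithm can see which types exceed their lower bounds, so one might expect it to beat fixed quotas. In the construction below, a small fraction of the items in each block conflict with exploiting that information in later blocks. The offline solution rejects just those items, but an online algorithm cannot recognize them in time.

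**Theorem 16.** *For every $\epsilon>0$, there are a packing problem with one option per type and a prediction of width $\kappa$ for which no randomized algorithm is $(\alpha+\epsilon)$-competitive.*

*Proof.* Fix integers $D$ and $K$, and let $p=1/(1+\eta)$. Then

$$1+p(\kappa-1)=\eta,\qquad 1-p=p\eta.$$

Let $\mu$ be the distribution on $\omega\in\{0,1\}^K$ whose coordinates are independent and equal to $1$ with probability $p$.

The types form $D$ blocks. Block $t$ has a type $(t,\omega,\xi)$ for every $\omega\in\{0,1\}^K$ and every $\xi=(\xi_{t+1},\dots,\xi_D)\in[K]^{D-t}$. This type has bounds $[1,\kappa]$ and profit $\mu(\omega)K^{-(D-t)}$ per unit. For each $\gamma\in[K]^D$, writing $\gamma_{>t}=(\gamma_{t+1},\dots,\gamma_D)$, impose the constraint

$$\sum_{t=1}^D\ \sum_{\omega:\,\omega(\gamma_t)=1}\mu(\omega)\,x(t,\omega,\gamma_{>t})\ \le\ p(\kappa+D\eta).\tag{9}$$

Draw $h\in[K]^D$ uniformly at random. Type $(t,\omega,\xi)$ has demand $\kappa$ if $\omega(h_t)=1$, and demand $1$ otherwise. Averaged over $\omega\sim\mu$, this demand is $\eta$. The blocks arrive in order.

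*The optimum.* Accept the entire demand of $(t,\omega,\xi)$ if $\xi_r\ne h_r$ for all $r>t$, and reject it otherwise. The profit is

$$\sum_{t=1}^D\eta(1-1/K)^{D-t}\ge D\eta(1-D/K).$$

To check (9) for a given $\gamma$, let $t^*$ be the last index with $\gamma_t=h_t$, or $0$ if there is none. Blocks before $t^*$ contribute nothing, since their types in (9) are rejected. Block $t^*$, if it exists, contributes at most $p\kappa$. In each later block, $\omega(\gamma_t)$ and $\omega(h_t)$ are independent under $\mu$, so the contribution is at most $p\eta$. Thus (9) holds.

*The algorithm.* Let $x$ be its final allocation. Its decisions in block $t$ depend only on its coins and on $h_1,\dots,h_t$. The vector $h_{>t}$ is uniform and independent of these. We may therefore replace the average over $\xi$ by the value at $\xi=h_{>t}$:

$$\mathrm{ALG}=\mathbb E\sum_{t=1}^D\sum_\omega\mu(\omega)\,x(t,\omega,h_{>t}).$$

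The terms with $\omega(h_t)=1$ sum to at most $p(\kappa+D\eta)$, by (9) with $\gamma=h$. The other terms involve types of demand $1$, so they sum to at most $D(1-p)=Dp\eta$. The competitive ratio is therefore at most

$$\frac{p(\kappa+2D\eta)}{D\eta(1-D/K)}.$$

With $K=D^2$ and $D\to\infty$, this tends to $2p=\alpha$. $\square$

Theorems 15 and 16 prove Theorem 3.

## 6 Conclusions

We determined the exact worst-case value of frequency predictions of every width, for online matching and for online packing. Our optimal matching algorithm reserves capacity for future items as prices rise, while for general packing fixed quotas already attain the best worst-case ratio.

The exact ratio for AdWords and display ads remains open, and we do not know whether it equals $\rho(\kappa)$. It is also open whether an efficient matching algorithm can be optimal for each individual prediction, as is possible for a single knapsack.

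## Supplementary Material

## A Missing Proofs

*Proof of Lemma 5.* **Part 1.** Simulate the given algorithm, hiding from it all demand of type $j$ beyond $u_j$. Hiding this demand lowers the optimum by at most $\sum_j(s_j-u_j)^+$. Appending the missing $(\ell_j-s_j)^+$ units of each type at the end would make the simulated input respect the prediction. This would not lower the optimum, and it would raise the simulated profit by at most $\sum_j(\ell_j-s_j)^+$. So the simulation earns at least $\alpha\,\mathrm{OPT}-\mathrm{err}$ on the actual input.

The real algorithm copies each simulated assignment as far as its capacities allow. It then places as much of the rest of the item as possible on any neighbors with room. By induction, every real load is at least the corresponding simulated load, so the bound above is preserved.

In addition, an item is partly rejected only if all its neighbors are full. Hence OPT is at most the capacity of the full vertices plus the size of the fully assigned items. Each of these is at most the real algorithm's profit.

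**Part 2.** Simulate the given algorithm. Independently for each item, send it to vertex $i$ with probability equal to the fraction assigned to $i$ in the simulation, and drop it if $i$ is full.

Let $X$ be the number of items sent to $i$. Its mean $L\le C_i$ is the simulated load, and its variance is at most $L$. With $d=C_i-L$, the expected number of items dropped at $i$ is

$$\mathbb E(X-C_i)^+=\frac{\mathbb E|X-C_i|-d}{2}\le\frac{\sqrt{L+d^2}-d}{2}\le\frac{L}{2\sqrt{C_i}}.$$

The last step holds because

$$\Big(d+\frac{L}{\sqrt{C_i}}\Big)^2-(L+d^2)=Ld\Big(\frac{2}{\sqrt{C_i}}-\frac1{C_i}\Big)\ge0.$$

Summing over $i$ completes the proof. $\square$
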